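# From Trees to Diamonds: Which Blocks Speed Up Gibbs Sampling on the Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree sampling updates half of a Markov random field at a time by exact inference. We ask which shapes of block give such a sampler a lead over checker-board Gibbs sampling that grows with the field. We consider pairwise fields on the $n\times n$ grid, with arbitrary observations and interactions of strength at most $\beta$, and measure the gain by the ratio of relaxation times. For blocks from a minor-closed class, the largest gain is bounded in $n$ at every $\beta$ if and only if the class omits some series-parallel graph. For $\beta$ and $n$ above absolute constants, the logarithm of the largest gain has order $\beta\min(\beta,\log n)$ for trees, and $\beta w\log(2n/w)$ for treewidth $2\le w\le n$. The lower bounds use the Ising prior with specially designed observations. These results rest on a new theorem about percolation. Every graph of polynomial growth with critical probability $p_c<1$ contains every series-parallel graph as a minor, and the square lattice has a subgraph with $p_c<1$ and no other finite minors.

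## 1 INTRODUCTION

Exact inference on a tractable part of a graphical model can serve as an MCMC move (Jensen, Kjærulff and Kong 1995). Hamze and de Freitas (2004) applied this idea to Markov random fields (MRFs) by cutting the grid into two trees and resampling them in turn. They ranked partitions by maximal correlation, took the checker-board as their baseline, and expected the lead of trees to widen on larger fields. Later work used random trees (Decelle and Krzakala 2014) and blocks of small treewidth (Gonzalez, Low, Gretton and Guestrin 2011, Selby 2014). All these methods raise the same question: does exact inference on the blocks change how the sampler scales, or does it only improve a constant?

Existing theory gives two partial answers. Under strong spatial mixing, both single-site and block samplers on the grid relax in a bounded number of sweeps (Blanca, Caputo, Sinclair and Vigoda 2019, Caputo and Parisi 2021). This is the regime where blocking is least needed. At other temperatures one can use the polynomial bounds for single-site dynamics on trees (Berger, Kenyon, Mossel and Peres 2005) and on graphs of bounded treewidth (Eppstein and Frishberg 2021, Chen 2023). These limit the gain to a polynomial, but do not say whether a polynomial gain can occur inside the grid.

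We answer the question for the relaxation time of two-block samplers on the grid, with bounded interactions and the most favourable observations. *The gain of trees is bounded independently of the size of the field, at every temperature.* The same holds for every minor-closed class of blocks that omits a series-parallel graph. In contrast, *blocks of treewidth two can gain a power of $n$* at low temperature. There we also find the order of the logarithm of the largest gain for every treewidth.

The dividing line comes from percolation. Trees of polynomial growth have no phase transition (Lyons 1990). Neither does the Sierpiński gasket, which has bounded treewidth (Gefen, Mandelbrot and Aharony 1980). One might guess that bounded treewidth and polynomial growth always exclude a transition. We show that this fails already for a subgraph of $\mathbb Z^2$ of treewidth two, and we identify exactly which excluded minors do suffice. Earlier general criteria for $p_c<1$ are isoperimetric (Kozma 2007, Duminil-Copin, Goswami, Raoufi, Severo and Yadin 2020).

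## 2 BLOCK SAMPLING FOR MRFS

### 2.1 MODEL SPECIFICATION

Let $V=\{0,\dots,n-1\}^2$, with nearest-neighbour edges. Each variable $x_i$ takes values in a finite set with at least two elements. With the observations absorbed into the potentials, the posterior is

$$\pi(x)\propto\prod_{i\in V}\phi_i(x_i)\prod_{i\sim j}\psi_{ij}(x_i,x_j),$$

where all potentials are positive. The field has *strength at most $\beta$* if $\max\psi_{ij}\le e^{2\beta}\min\psi_{ij}$ on every edge. Nothing more is assumed about the $\phi_i$ or the number of states.

The *Ising prior* has $x_i=\pm1$, $\psi_{ij}=e^{\beta x_ix_j}$ and $\phi_i=e^{y_ix_i}$, with real observations $y_i$. Its critical point is $\beta_c=\frac12\log(1+\sqrt2)$.

A *block* is a set $B\subseteq V$, identified with the graph it induces. Let $\mathcal C$ be a class of finite graphs that contains the one-vertex graph and is closed under minors, that is, under deletion and contraction. We call $B$ a *$\mathcal C$-block* if all its components lie in $\mathcal C$.

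A graph is *series-parallel* if it has no $K_4$ minor, or equivalently if its treewidth is at most two. The *diamond* $D_0$ is an edge joining two terminals. The diamond $D_{k+1}$ has two parallel branches between its terminals, each made of two copies of $D_k$ in series. Diamonds are series-parallel, and every finite series-parallel graph is a minor of some diamond (see, for example, Chudnovsky, Codsi, Divoux, Seymour and Yepremyan 2026).

### 2.2 THE SAMPLERS AND THEIR GAIN

A partition $\Delta=(\Delta_1,\Delta_2)$ of $V$ defines a sampler that alternately draws each block from its conditional distribution given the other. For a fixed number of states, a sweep with blocks of treewidth $w$ costs $n^2e^{O(w)}$ operations, given their tree decompositions. Tree sampling is the case $w=1$. The checker-board (CB) partition consists of the two colour classes $V_1,V_2$.

Let $\gamma_\Delta$ be the maximal correlation between $x_{\Delta_1}$ and $x_{\Delta_2}$. The sampler converges at the geometric rate $\gamma_\Delta^2$ per sweep (Liu, Wong and Kong 1994). We call $\tau_\Delta=1/(1-\gamma_\Delta)$ its *relaxation time* and $\tau_{CB}/\tau_\Delta$ its *gain*. Our object of study is

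$$\Gamma_{\mathcal C}(n,\beta)=\sup\ \tau_{CB}/\tau_\Delta ,$$

where the supremum runs over fields of strength at most $\beta$ and partitions into two $\mathcal C$-blocks. We write $\Gamma_w$ when $\mathcal C$ consists of the graphs of treewidth at most $w$. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 3 THEORETICAL RESULTS

Resampling a block $B$ acts on $L^2(\pi)$ as the orthogonal projection $P_Bf=\mathbb E(f\mid x_{V\setminus B})$. Put

$$Q_B=I-P_B,\qquad \mathcal E_B(f)=\|Q_Bf\|^2,\qquad \mathcal E_\Delta=\mathcal E_{\Delta_1}+\mathcal E_{\Delta_2}.$$

On functions of mean zero, $P_{\Delta_1}+P_{\Delta_2}$ has norm $1+\gamma_\Delta$. Hence

$$\tau_\Delta=\sup_{f\text{ nonconstant}}\ \mathrm{var}(f)/\mathcal E_\Delta(f).\tag{1}$$

Let $\rho(B)$ be the least $\rho\ge1$ with $\mathcal E_B\le\rho\sum_{i\in B}\mathcal E_i$. It measures how long single-site updates need to imitate one exact draw of $B$.

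We begin with three lemmas that adapt known methods. The first uses the even/odd reduction of Caputo and Parisi (2021) and the proof of the detectability lemma by Anshu, Arad and Vidick (2016).

**Lemma 1** *For every partition $\Delta$ and block $B$, we have $\mathcal E_{CB}\le2\mathcal E_\Delta$ and $\mathcal E_B\le50\rho(B)\mathcal E_{CB}$. Thus the gain lies between $1/2$ and $100\max(\rho(\Delta_1),\rho(\Delta_2))$.*

**Proof:** See appendix.

The second is a separator bound of the kind proved by Berger et al. (2005) and Chen (2023).

**Lemma 2** *If the field has strength at most $\beta$ and $B$ has treewidth at most $w$, where $w\ge1$, then $\log\rho(B)\le C\beta w\log(2+|B|/w^2)$.*

**Proof:** See appendix.

Say that $B$ has *influence at most $\kappa$*, where $\kappa\ge1$, if the following holds. Whenever $B'\subset B$ and two configurations outside $B'$ differ at just one site of $B$, the two conditional laws on $B'$ can be coupled with at most $\kappa$ expected disagreements. The third lemma combines block coupling (Dyer, Sinclair, Vigoda and Weitz 2004) with disagreement percolation (van den Berg and Maes 1994).

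**Lemma 3** *(a) If $B$ has influence at most $\kappa$, then $\rho(B)\le2\max_S\rho(B\cap S)$, where $S$ ranges over squares of side $\lceil8\kappa\rceil$.*

*(b) If the field has strength at most $\beta$, one may take for $\kappa$ the largest expected size of the cluster of a vertex in bond percolation on $B$ with parameter $1-e^{-4\beta}$.*

**Proof:** See appendix.

A growing gain therefore requires blocks on which percolation has large clusters. Our first theorem says which minors such blocks must contain. A graph has *polynomial growth* if, for some $A,d\ge1$,

$$\text{every ball of radius } r\ge1 \text{ has at most } Ar^d \text{ vertices.}\tag{2}$$

**Theorem 1** *(a) Let $F$ be a finite series-parallel graph and $p<1$. On every graph that satisfies (2) and has no $F$ minor, the expected cluster size of each vertex in bond percolation with parameter $p$ is bounded by a constant depending only on $F,p,A,d$.*

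*(b) There is an infinite subgraph of $\mathbb Z^2$ with no $K_4$ minor and with $p_c<1$.*

*Consequently, a finite graph is a minor of every graph of polynomial growth with $p_c<1$ if and only if it is series-parallel.*

**Proof:** See appendix.

Part (a) is an induction on diamonds. Long open paths must pass through small pieces containing $D_k$, so many disjoint long paths would produce $D_{k+1}$. If there are only a few, a slightly smaller $p$ cuts them all.

For part (b) we draw series-parallel "wires" in the lattice whose failure probability does not grow with their length. Building reliable networks from unreliable parts goes back to Moore and Shannon (1956). The difficulty here is to find room for them in the plane. We alternate two constructions: one makes a wire narrow at some cost in reliability, and the other restores the reliability.

The wires lead to matching bounds on the gain.

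**Theorem 2** *There are absolute constants $\beta_0,n_0$ such that, for $\beta\ge\beta_0$ and $n\ge n_0$,*

$$\log\Gamma_1(n,\beta)=\Theta\big(\beta\min(\beta,\log n)\big),$$

$$\log\Gamma_w(n,\beta)=\Theta\big(\beta w\log(2n/w)\big)\qquad(2\le w\le n).$$

*The implied constants are absolute. The lower bounds hold for the Ising prior with suitable observations and with $\Delta_2$ a forest.*

**Proof:** See appendix.

For example, blocks of treewidth $\Theta(\log n)$ can still be sampled in polynomial time when the number of states is fixed. In the range of Theorem 2, their largest gain is $n^{\Theta(\beta\log n)}$.

We can now classify all minor-closed families of blocks.

**Theorem 3** *Let $\mathcal C$ be a minor-closed class as in Section 2.1.*

*(a) If $\mathcal C$ omits some series-parallel graph, then $\sup_n\Gamma_{\mathcal C}(n,\beta)<\infty$ for every $\beta$.*

*(b) If $\mathcal C$ contains all series-parallel graphs but omits some planar graph, then $\Gamma_{\mathcal C}(n,\beta)=n^{\Theta(\beta)}$ for $\beta\ge\beta_0$ and $n\ge n_0$, with constants depending on $\mathcal C$.*

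*(c) If $\mathcal C$ contains all planar graphs, then $\Gamma_{\mathcal C}(n,\beta)=e^{\Theta(\beta n)}$ for $\beta\ge\beta_0$ and $n\ge n_0$.*

**Proof:** See appendix.

Case (a) includes forests, outerplanar blocks and blocks of bounded pathwidth, such as strips of fixed width. For the Ising prior, if the treewidth may depend on $\beta$, growing gains appear immediately beyond the critical point.

**Theorem 4** *Consider the Ising prior.*

*(a) If $\beta<\beta_c$, the gain is bounded uniformly over $n$, the observations and all partitions.*

*(b) If $\beta>\beta_c$ and $a>0$, there is $w=w(\beta,a)$ such that, for all large $n$, some observations and some partition into blocks of treewidth at most $w$ give a gain of at least $n^a$.*

**Proof:** See appendix.

Hamze and de Freitas (2004) also proposed mixing over partitions and Rao-Blackwellising the estimates. Theorem 3(a) has counterparts for both. Let $g$ be a function of one variable in $\Delta_1$. Write $\sigma^2_{CB}(g)$ for the asymptotic variance, per sweep, of the plain average of $g$ under CB. Write $\sigma^2_{rb}(g)$ for that of the average of $\mathbb E(g\mid x_{\Delta_2})$ under $\Delta$.

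**Proposition 1** *Suppose that $\mathcal C$ omits a series-parallel graph and the field has strength at most $\beta$. There is $K=K(\mathcal C,\beta)$ such that every mixture of $\mathcal C$-block updates, with weights independent of the state, has spectral gap at most $K/\tau_{CB}$. Moreover, every partition into two $\mathcal C$-blocks satisfies*

$$\sigma^2_{CB}(g)\le2K\big(\sigma^2_{rb}(g)+2\,\mathrm{var}(g)\big).$$

**Proof:** See appendix.

## 4 RELATION TO NUMERICAL RESULTS

We report no new experiments. Hamze and de Freitas (2004) found a modest lead for trees on a $10\times10$ field and a clearer one on a $50\times50$ restoration problem. Measured by their criterion of maximal correlation, such a lead cannot keep growing. At fixed strength, $1-\gamma_\Delta$ and $1-\gamma_{CB}$ agree up to a constant factor for every tree partition. The two samplers therefore have the same scaling in $n$, including at a critical point.

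The constant can nevertheless be as large as $e^{\Theta(\beta^2)}$. By Theorem 2, the largest gain of trees behaves like $n^{\Theta(\beta)}$ until $n$ is exponentially large in $\beta$. Experiments with strong interactions could thus show a growing lead at every size that can be run. Selby (2014) saw the time advantage of tree updates rise from about 4 to about 14 as the problem grew. That study used Chimera graphs and parallel tempering, which our theorems do not cover.

## 5 CONCLUSION

On the grid, a minor-closed family of blocks can give an unbounded gain at some fixed strength exactly when it contains all series-parallel graphs. Trees give a bounded gain, while treewidth two can give a polynomial one. The reason is that a series-parallel block can carry long-range order across the lattice, and a tree cannot.

Our upper bounds hold for all observations. The lower bounds use observations designed for the purpose, and we do not claim such gains on typical data. The case $\beta=\beta_c$ of Theorem 4 is left open, as is the corresponding classification for mixing times in total variation.

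## APPENDIX: PROOFS

**Proof of Lemma 1:** If $B,B'$ are disjoint and no edge joins them, then $P_B$ and $P_{B'}$ commute and their product is $P_{B\cup B'}$. Thus $\mathcal E_{B\cup B'}\le\mathcal E_B+\mathcal E_{B'}$. Since $\mathcal E_B$ increases with $B$, we get $\mathcal E_{V_k}\le\mathcal E_{V_k\cap\Delta_1}+\mathcal E_{V_k\cap\Delta_2}\le\mathcal E_\Delta$ for $k=1,2$. This is the first claim. We also get

$$\mathcal E_{CB}\le\sum_{i\in V}\mathcal E_i.\tag{3}$$

For the second claim, put $a=\|Q_{V_1}f\|+\|Q_{V_2}f\|$ and $g=P_{V_2}P_{V_1}f$. Then $\|f-g\|\le a$. Obtain $g$ from $P_{V_1}f$ by applying the projections $P_j$, $j\in V_2$, one at a time, and let $d_j$ be the change made by $P_j$. By Pythagoras,

$$\sum_j\|d_j\|^2=\|Q_{V_2}P_{V_1}f\|^2\le a^2 .$$

Fix $i\in V_1$ and follow the norm of $Q_i$ applied to the current function. It starts at zero. It does not increase at step $j$ if $j\not\sim i$, and otherwise increases by at most $\|d_j\|$. Hence $\|Q_ig\|\le\sum_{j\sim i}\|d_j\|$. Also $Q_ig=0$ for $i\in V_2$. Degrees are at most four, so $\sum_i\mathcal E_i(g)\le16a^2$. Therefore

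$$\|Q_Bf\|\le a+\|Q_Bg\|\le5a\sqrt{\rho(B)} .$$

Finally, $a^2\le2\mathcal E_{CB}(f)$. The bounds on the gain follow from (1). ∎

**Proof of Lemma 2:** Let $\rho^*(B)$ be the least constant with $\mathrm{var}\le\rho^*(B)\sum_{i\in B}\mathcal E_i$ for all fields of strength at most $\beta$ on the graph $B$. Conditioning outside $B$ gives such a field, so $\rho(B)\le\rho^*(B)$. A single site has $\rho^*=1$.

Split $B$ into parts $B_k$, with $m$ edges between different parts. Deleting the potentials on those edges gives a product measure $\pi'$ with $b_1\pi'\le\pi\le b_2\pi'$ and $b_2/b_1\le e^{2\beta m}$. Both $\mathrm{var}(f)$ and $\mathcal E_i(f)$ are minima of $\mathbb E(f-g)^2$ over sets of functions $g$ that do not depend on the measure. Comparing the measures (Holley and Stroock 1987) and tensorising the variance under $\pi'$ gives

$$\rho^*(B)\le e^{2\beta m}\max_k\rho^*(B_k).$$

A graph of treewidth at most $w$ has a set of at most $w+1$ vertices whose removal leaves components of at most half its size. Take those components and the removed single vertices as the parts. This costs a factor $e^{8\beta(w+1)}$. After $O(\log(2+|B|/w^2))$ rounds, all parts have at most $w^2$ vertices.

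A planar graph with $N$ vertices has a set of at most $\sqrt{8N}$ vertices whose removal leaves components of size at most $2N/3$ (Lipton and Tarjan 1979). Continuing with these separators down to single sites costs $e^{C\beta w}$ in total. ∎

**Proof of Lemma 3:** (a) Fix the configuration outside $B$ and put $s=\lceil8\kappa\rceil$. Consider the chain that chooses uniformly one of the $M$ squares $S\subset\mathbb Z^2$ of side $s$ meeting $B$, and resamples $B\cap S$.

Take two states that differ at one site $u$. The $s^2$ squares containing $u$ remove the disagreement. At most $4s$ other squares contain a neighbour of $u$, and each adds at most $\kappa$ expected disagreements. The remaining squares add none. By path coupling, the chain contracts Hamming distance by the factor $1-s^2/(2M)$. Its spectral gap is then at least $s^2/(2M)$ (Levin and Peres 2017, Theorem 13.1). Averaging over the outside configuration gives

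$$\mathcal E_B\le\frac2{s^2}\sum_S\mathcal E_{B\cap S}\le2\max_S\rho(B\cap S)\sum_{i\in B}\mathcal E_i .$$

(b) Let the two outside configurations differ at $u$. Absorb the other outside variables into the $\phi_i$. On each edge of $B'\cup\{u\}$, scale $\psi$ to have maximum one and write $\psi=e^{-2\beta}+(\psi-e^{-2\beta})$. Add a label that selects one of the two terms, and call the edge *off* if it selects the first. Given the variables, the edges are off independently, each with probability at least $e^{-2\beta}$.

Draw the two labelled systems independently. Let $R$ be the set of sites joined to $u$ by edges that are on in at least one system. Then $R$ is dominated by a percolation cluster with parameter $1-e^{-4\beta}$.

Condition on $R$ and on the labels of all edges touching it. Every edge leaving $R$ is off in both systems. In each system the variables on $B'\setminus R$ are therefore independent of those on $R$, and their law is the same in the two systems. We may take them equal, which leaves at most $|R|$ disagreements. ∎

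**Proof of Theorem 1(a):** All graphs in this proof satisfy (2), a property inherited by subgraphs. Their degrees are less than $A$. Call a graph *$(p,r)$-subcritical* if every vertex $u$ satisfies

$$\sum_{v:\ \mathrm{dist}(u,v)=r}\mathbb P_p\big(u\leftrightarrow v\text{ within the ball of radius $r$ about }u\big)\le\tfrac12 .\tag{4}$$

Split an open path at its first visit to distance $r$ and apply the BK inequality (Grimmett 1999, Section 2.3). By induction on $m$, (4) implies

$$\mathbb P_p(u\leftrightarrow\text{some vertex at distance at least }mr)\le2^{-m}.\tag{5}$$

The expected cluster size is then at most $\sum_{m\ge1}2^{1-m}A(mr)^d$.

Call a finite graph *$k$-rich* if it is a single edge or is 2-connected, and, for any two distinct vertices, it has a $D_k$ minor whose two terminal branch sets contain those vertices. A single edge is $0$-rich. Since $F$ is a minor of some $D_k$, it suffices to prove the following.

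*Claim. For every $k$ and $p<1$ there is $r=r(k,p,A,d)$ such that every graph with no $k$-rich subgraph is $(p,r)$-subcritical.*

For $k=0$ the graph has no edges, and $r=1$ works. Assume the claim for $k$, and let $H$ have no $(k+1)$-rich subgraph. We shall verify (4) at a large radius $R$. Fix $u$, replace $H$ by the ball of radius $R$ about $u$, and fix $v$ at distance $R$. The *level* of a vertex is its distance from $u$.

*Step 1: long open paths meet small rich subgraphs.* Put

$$q=(1+p)/2,\qquad r=r(k,q,A,d),\qquad b=\lceil Ar^d\rceil .$$

*Mark* every edge that lies in a $k$-rich subgraph with at most $b$ vertices. Let $H^\circ$ be the spanning subgraph of unmarked edges. A ball of radius $r$ in $H^\circ$ has at most $b$ vertices, so it has no $k$-rich subgraph. The induction hypothesis, applied to these balls, shows that $H^\circ$ is $(q,r)$-subcritical.

Let $m=\lceil\log_2(2AR^d)\rceil$ and $M=\lceil A(mr)^d\rceil$. In percolation with parameter $q$, let $\Omega$ be the event that every open cluster of $H^\circ$ has at most $M$ vertices. By (5) and a union bound, $\mathbb P_q(\Omega)\ge1/2$. On $\Omega$, every open path of $H$ with $M$ edges contains a marked edge.

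*Step 2: from a crossing to a strand.* Put $L=4b+2M$. Let $Y_j$ be the component of $v$ among the vertices of level at least $j$. Fix $0\le j\le R-L$. Let $X$ be the set of vertices of level at most $j$, and let $Y=Y_{j+L}$. Both sets are connected. A *crossing* is a path from $X$ to $Y$ with no interior vertex in $X\cup Y$. It starts at level $j$ and ends at level $j+L$.

Assume $\Omega$ and take an open crossing. Its *initial part* runs until the first visit to level $j+b+M$. One of the last $M$ edges of this part is marked, so it lies in a $k$-rich graph $K$ with at most $b$ vertices. All levels in $K$ lie strictly between $j$ and $j+L/2$.

The *final part* starts at the last visit to level $j+L-b-M$. One of its first $M$ edges lies in a $k$-rich graph $K'$ with at most $b$ vertices. All levels in $K'$ lie strictly between $j+L/2$ and $j+L$. Thus $K$ and the initial part are disjoint from $K'$ and the final part.

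Let $a$ be the first vertex of the crossing in $K$, and $a'$ the last in $K'$. The crossing uses an edge of $K$ in its initial part and an edge of $K'$ in its final part. Hence, strictly between $a$ and $a'$, it has a subpath from $K$ to $K'$. Choose one with no interior vertex in $K\cup K'$. The *strand* of the crossing is the union of its part up to $a$, the graph $K$, this subpath, the graph $K'$, and its part from $a'$ onwards.

A strand is a chain of edges and 2-connected graphs, each entered and left at distinct vertices. It meets $X\cup Y$ only at its two ends, and its interior is connected. By richness of $K$ and $K'$, it has two copies of $D_k$ in series as a minor between its ends.

*Step 3: there are no four disjoint strands.* Suppose there are. Let $T_X\subseteq X$ and $T_Y\subseteq Y$ be minimal trees containing their ends, and let $\Theta$ be the union of the trees and the strands. Every leaf of either tree is the end of a strand. After any one vertex of a strand is deleted, each remaining vertex of that strand is still connected within it to an end. These two facts show that $\Theta$ is 2-connected.

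Let $z,z'$ be distinct vertices of $\Theta$. We find disjoint connected sets, containing one each of $z$ and $z'$, that are joined by two strands whose interiors they avoid. There are three cases.

- *Both lie in the same tree, say $T_X$.* Delete an edge of $T_X$ between them. Each piece contains the end of a strand, and one piece contains at least two. Join the other piece to $T_Y$ through one of its own strands.
- *Both lie in the interior of one strand.* By Menger's theorem, that strand contains disjoint paths from $\{z,z'\}$ to its two ends. Add these paths to $T_X$ and $T_Y$.
- *Neither case holds.* At most two strand interiors contain $z$ or $z'$. Add each of them to $T_X$ or to $T_Y$, so that $z$ and $z'$ fall on different sides.

In every case we obtain a $D_{k+1}$ minor with terminals at $z,z'$. So $\Theta$ is $(k+1)$-rich, a contradiction.

*Step 4: there are few disjoint open crossings.* Put $D=2\lceil A(2b)^d\rceil$ and $t=4(2D+1)$. These numbers do not depend on $R$. Suppose that $\Omega$ holds and there are $t$ vertex-disjoint open crossings.

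Draw an arc from one crossing to another if the second passes within distance $2b$ of the vertex $a$ or $a'$ of the first. Out-degrees are at most $D$, so the underlying graph is $(2D+1)$-colourable. Some four crossings therefore have no arcs between them. Each strand lies in the union of its crossing and the balls of radius $b$ about its vertices $a,a'$. The four strands are thus disjoint, contrary to Step 3.

By Menger's theorem, on $\Omega$ there is a set of fewer than $t$ vertices meeting every open crossing. Obtain percolation with parameter $p$ by keeping each open edge with probability $p/q$. Closing all edges at those vertices destroys every crossing, so

$$\mathbb P_p(\text{no open crossing})\ge\alpha:=\tfrac12(1-p/q)^{At}.$$

*Step 5: independence.* A crossing for $j$ lies in $Y_j$ and has no edge inside $Y_{j+L}$. The crossing events for $j=0,L,2L,\dots$ therefore depend on disjoint sets of edges. A path from $u$ to $v$ contains a crossing for each such $j\le R-L$. Hence the sum in (4), at radius $R$, is at most

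$$AR^d(1-\alpha)^{\lfloor R/L\rfloor}.$$

Here $\alpha$ does not depend on $R$, and $L=O((\log R)^d)$. The bound is at most $1/2$ for some $R$ depending only on $k,p,A,d$. This proves the claim. ∎

**Wires.** The *lozenge* of a horizontal or vertical lattice segment is the open square that has the segment as a diagonal. A horizontal and a vertical segment have disjoint lozenges whenever the line through each misses the interior of the other. Indeed, a point of either lozenge is then strictly closer to its own line than to the other line.

A *wire* on a segment is a subgraph of $\mathbb Z^2$ built from edges by series and parallel composition. Its terminals are the ends of the segment, and the rest of it lies in the lozenge. For a wire $W$, define

$$Z_W(\varepsilon)=\sum_{\Pi}\varepsilon^{|\Pi|},$$

where $\Pi$ runs over the minimal edge sets separating the terminals. This quantity adds under series composition and multiplies under parallel composition.

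**Lemma 4** *There is an absolute constant $\ell_0$ such that every segment of length $\ell\ge1$ carries a wire $W_\ell$, and a narrow wire $N_\ell$ lying within distance $\sqrt\ell$ of it, with*

$$Z_{W_\ell}(\varepsilon)\le\eta,\qquad Z_{N_\ell}(\varepsilon)\le3\eta\qquad\text{whenever }\eta:=\ell_0\varepsilon\le10^{-5}.$$

**Proof:** In this proof $(x,y)$ denotes a point of the plane, and distances are in the maximum norm. Fix $j_0\ge1$ with $260\cdot12^j<16^j$ for all $j\ge j_0$. Take $\ell_0\ge3\cdot128^{j_0+1}$ sufficiently large. For $\ell\le\ell_0$, both wires are straight paths. For $\ell>\ell_0$ we use induction, with terminals $(0,0)$ and $(\ell,0)$.

*Making a narrow wire.* Put $g=\lfloor\sqrt\ell/4\rfloor$. Draw the boundary of the rectangle $[3g,\ell-3g]\times[-g,g]$, and join it to the terminals by two horizontal leads. Put a wire $W$ on each lead and on each of the four vertical half-sides. Cut each horizontal side into 100 segments of integer length at most $\ell/100$, and put a narrow wire on each.

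The wires on the horizontal sides stay within $\sqrt\ell/10<g$ of them, so the top and bottom do not meet. All other pairs of segments have disjoint lozenges. Every point satisfies $|y|<2g$, and every point off the lead wires satisfies $5g/2\le x\le\ell-5g/2$. The result is therefore a narrow wire $N_\ell$, and

$$Z_{N_\ell}\le2\eta+(2\eta+300\eta)^2\le3\eta .$$

*The fan.* We next draw a binary tree with nodes

$$v(j,i)=(128^j-16^ji,\ 16^ji),\qquad j\ge0,\quad0\le i<2^j .$$

From $v(j,i)$, draw a row eastwards to the abscissa of $v(j+1,2i)$. Cut the row into two segments at the abscissa of $v(j+1,2i+1)$. At these two abscissae, draw vertical segments northwards to the two children, omitting a segment of length zero. All these segments form *stage $j$*.

Segments meet only at common endpoints. Indeed, the row from $v(j,i)$ passes below the stage-$j$ verticals of larger parent index, and ends west of those of smaller parent index. The row from $v(j+1,i)$ starts east of the verticals leading to children of larger index. It then passes above every part of stage $j$ that lies east of its starting point.

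The segments of stage $j$ have endpoints in $16^j\mathbb Z^2$, and their points satisfy

$$\tfrac34\,128^j\le x\le128^{j+1},\qquad0\le y\le x/3.\tag{6}$$

*Restoring reliability.* Let $J$ be largest with $3\cdot128^J\le\ell$. Take the edge from $(0,0)$ to $v(0,0)=(1,0)$, the stages $0,\dots,J-1$, and their mirror images in the line $x=\ell/2$. Join each $v(J,i)$ to its mirror image by a horizontal segment. These bridges take the place of the rows of stage $J$. All segments are shorter than $\ell$. Put a narrow wire on each, and call the result $W_\ell$.

A segment of stage $j$, including a bridge, has length at most $3\cdot128^{j+1}$. Its wire is straight if $j\le j_0$, and otherwise stays within $20\cdot12^j$ of it. We check that wires meet only at shared terminals.

- Segments with a common endpoint have disjoint lozenges.
- Disjoint segments of stages $j$ and $j'\in\{j,j+1\}$ are at least $16^j$ apart. If $j<j_0$, both wires are straight. Otherwise their deviations sum to at most $260\cdot12^j<16^j$.
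- Stages further apart are separated by (6). The two mirror halves are at least $128^J$ apart.

In the left half, a wire deviates from a point $(x,y)$ of its segment by at most $x/6$, and $y\le x/3$. By symmetry, $W_\ell$ lies in the required lozenge.

Let $z_j$ be the largest value of $Z$ for the network between a node $v(j,i)$ and its mirror image. This network has one wire at each end and two parallel branches. Each branch consists of at most four wires and one network of the next stage. Thus

$$z_J\le3\eta,\qquad z_j\le6\eta+(12\eta+z_{j+1})^2,$$

and so $z_j\le7\eta$ for all $j$. At each terminal of $W_\ell$, the part before the first branching is a straight path with 112 edges. Hence

$$Z_{W_\ell}\le224\varepsilon+(19\eta)^2\le\eta .\qquad∎$$

**Proof of Theorem 1(b):** Take the whole infinite fan with its initial edge, and put a narrow wire on every segment. As above, the wires meet only at shared terminals. They are joined along a tree, so the graph has no $K_4$ minor.

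Close each edge with probability $\varepsilon=10^{-5}/\ell_0$. By a union bound, the terminals of $W_\ell$ are connected with probability at least $1-10^{-5}$. On that event the origin is connected, within the fan, to some node $v(J,i)$. Letting $J\to\infty$ shows that its cluster is infinite with positive probability. ∎

**Proof of Theorem 2:** *Upper bounds.* Lemmas 1 and 2 give $\log\Gamma_w\le C\beta w\log(2n/w)$ for $1\le w\le n$ and $\beta\ge1$.

In a forest, two sites are joined by at most one path. With $p=1-e^{-4\beta}$, the expected cluster size is therefore at most

$$\sum_{v\in\mathbb Z^2}p^{|v|_1}=\Big(\frac{1+p}{1-p}\Big)^2\le4e^{8\beta}.$$

By Lemma 3, it suffices to apply Lemma 2 to forests with $O(e^{16\beta})$ sites. This gives $\log\Gamma_1\le C\beta^2$.

*Lower bounds.* One construction covers all cases. Fix integers $h\ge1$ and $m\ge0$. Let $H$ consist of stages $0,\dots,2h-1$ of the fan, with either straight paths or narrow wires on all segments. Put $\lambda=10m+2$. Let $U$ be the set of sites within maximum-norm distance $4m$ of the drawing of $H$ scaled by $\lambda$. For an absolute constant $C_1$, a translate of $U$ by a vector in $2\mathbb Z^2$ fits in $V$ whenever

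$$C_1(m+1)128^{2h}\le n.\tag{7}$$

We assume (7) and suppress the translation.

*Step 1: the partition.* If $m=0$, then $U$ induces a subdivision of $H$. It is a tree in the straight case, and has treewidth at most two in the other.

If $m\ge1$, take a tree decomposition of $H$ of width at most two. In every bag, replace each vertex $u$ by the boundary of the square of radius $4m$ about $\lambda u$. Each remaining component of $U$ is a rectangle with sides $O(m)$, whose neighbours all lie in one bag. So $U$ has treewidth at most $C_2m$, for an absolute constant $C_2$.

Call a site *even* if both its coordinates are even. The set $U$ is connected and is a union of rectangles with even corners. Add to it all even sites of $V$. Then, one at a time, add midpoints between neighbouring even sites in different components, until the set is connected. Call the result $\Delta_1$. Each added midpoint has only its two even neighbours in $\Delta_1$. No cycle is created, so $\Delta_1$ has the same treewidth as $U$.

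The complement $\Delta_2$ is a forest. A cycle in it would enclose an even site and separate that site from $(0,0)$, whereas $\Delta_1$ is connected.

*Step 2: the observations.* Set $y_i=t$ outside $U$. For $i\in U$, let $y_i$ be $-\beta$ times the number of neighbours of $i$ in $V\setminus U$. As $t\to\infty$, the spins outside $U$ become $+1$. The law on $U$ tends to the Ising measure $\mu$ with zero field and free boundary.

We claim that $\tau_\Delta\to1$. The joint law of the two blocks is at most $M$ times the product of its marginals, where $M$ depends only on $n$ and $\beta$. Let $f(x_{\Delta_1})$ and $g(x_{\Delta_2})$ have mean zero and variance one. Then

$$|\mathbb E fg|\le M\,\mathbb E|g|\le2M\sqrt{\pi(x_{\Delta_2}\not\equiv+1)}\longrightarrow0 .$$

This proves the claim. By (1), (3) and continuity, every nonconstant function $f$ of $x_U$ now gives

$$\liminf_{t\to\infty}\frac{\tau_{CB}}{\tau_\Delta}\ge\frac{\mathrm{var}_\mu(f)}{\sum_{i\in U}\mathcal E_i^\mu(f)}.\tag{8}$$

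*Step 3: good edges.* Couple $\mu$ with its random-cluster model (Grimmett 2006, Chapters 1 and 3). Spins are constant on open clusters. Given all other edges, an edge is closed with probability at most $2e^{-2\beta}$.

For a vertex $u$ of $H$, let $S_u$ be the square of radius $m$ about $\lambda u$. Call an edge $uv$ of $H$ *good* if $S_u$ and $S_v$ have open crossings in both directions, and the rectangle they span has a lengthwise open crossing. Otherwise call it *bad*.

Put $s_u=+1$ if $S_u$ is crossed in both directions by plus spins, and $s_u=-1$ if it is crossed in both directions by minus spins. In all other cases put $s_u=x_{\lambda u}$. Horizontal and vertical crossings meet. Hence $s_u$ is well defined, and $s_u=s_v$ whenever $uv$ is good. Also, $s_u$ is an odd function of the spins.

Let $\theta$ be the largest conditional probability that an edge of $H$ is bad, given the lattice edges outside the $4m$-neighbourhood of its scaled image. For $m=0$ we have $\theta\le4e^{-2\beta}$. For $m\ge1$, planar duality shows that a bad edge produces a dual path, crossing only closed edges, from one of $Cm^2$ starting points to graph distance $m$. All the edges involved lie in that neighbourhood. Counting paths gives $\theta\le Cm^2(8e^{-2\beta})^m$. For $\beta_0$ large, it follows that

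$$\theta\le e^{-\beta(m+1)/2}\qquad(\beta\ge\beta_0,\ m\ge0).\tag{9}$$

Edges of $H$ with no common endpoint have disjoint neighbourhoods. Every set $\Pi$ of lattice edges contains a matching of size at least $|\Pi|/4$. So, with $\varepsilon=\theta^{1/4}$,

$$\mathbb P(\text{all edges of }\Pi\text{ are bad})\le\varepsilon^{|\Pi|}.\tag{10}$$

*Step 4: a slowly changing function.* We adapt the recursive majority argument of Berger et al. (2005). Form a ternary tree of height $h$ rooted at $v(0,0)$, by giving each internal node three of its four grandchildren in the fan as children. Put $f_u=s_u$ at the leaves. At other nodes, let $f_u$ be the majority of the children's values. The root value $f$ is odd and takes the values $\pm1$, so $\mathrm{var}_\mu(f)=1$.

Call an internal node *broken* if, in one of the at most twelve wires of the two stages below it, bad edges separate the terminals. If a node is not broken, its value of $s$ equals that of its children. Put $\delta=12\max_WZ_W(\varepsilon)$, the maximum being over the wires of $H$. Different nodes use disjoint sets of edges. By (10) and a union bound over minimal cuts, any $N$ given nodes are all broken with probability at most $\delta^N$. Assume that $\delta\le1/12$.

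A *witness* for an internal node $u$ is either $\{u\}$ or the union of witnesses for two distinct children. Leaves have no witnesses. By induction, if $f_u\ne s_u$ then some witness for $u$ consists entirely of broken nodes. The sum of $\delta^{|I|}$ over the witnesses $I$ of a node is at most $2\delta$, again by induction, since $\delta+3(2\delta)^2\le2\delta$.

Suppose that flipping $x_i$ changes $f$. Then $i$ lies in the square of a leaf. At each of the $h$ ancestors of that leaf, the two children off the path have different majority values. So either the ancestor is broken, or one of those children has a witness consisting of broken nodes. The sets of nodes arising at different ancestors are disjoint. The event therefore has probability at most $(\delta+4\delta)^h$.

This probability bounds $\mathcal E_i^\mu(f)$. There are $3^h$ leaves, so (8) gives

$$\liminf_{t\to\infty}\ \tau_{CB}/\tau_\Delta\ge(2m+1)^{-2}(15\delta)^{-h}.\tag{11}$$

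*Step 5: the parameters.* For $w=1$, use straight paths and $m=0$. By (9), $\delta\le12\cdot128^{2h}e^{-\beta/8}$. Take the largest $h$ satisfying (7) and $180\cdot128^{2h}\le e^{\beta/16}$. For $\beta_0,n_0$ large, we have $h\ge1$ and $h\ge c\min(\beta,\log n)$. Also $15\delta\le e^{-\beta/16}$. Now (11) gives $\log\Gamma_1\ge\beta h/16$.

For $2\le w\le n$, use narrow wires. Put $C_3=\max(C_2,\,2\cdot128^2C_1)$ and $m=\lfloor w/C_3\rfloor$, and require $n_0\ge C_3$. Then $\Delta_1$ has treewidth at most $w$, and $w/C_3\le m+1\le w$. The largest $h$ satisfying (7) is at least one, and is at least $c\log(2n/w)$. For $\beta_0$ large, Lemma 4 and (9) give

$$\delta\le36\ell_0e^{-\beta(m+1)/8},\qquad(2m+1)^2\,15\delta\le e^{-\beta(m+1)/16}.$$

By (11), $\log\Gamma_w\ge\beta(m+1)h/16\ge c\beta w\log(2n/w)$. ∎

**Proof of Theorem 3:** (a) The class omits some diamond $D_k$. Diamonds are connected, so no $\mathcal C$-block has a $D_k$ minor. Subgraphs of the grid satisfy (2) with $A=5$ and $d=2$. By Theorem 1(a) and Lemma 3(b), all $\mathcal C$-blocks have influence bounded in terms of $\mathcal C$ and $\beta$. Lemma 3(a), together with Lemma 2 on squares of bounded side, then bounds $\rho(B)$ in the same terms. Apply Lemma 1.

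(b) A minor-closed class that omits a planar graph has treewidth bounded by some $w$ (Robertson and Seymour 1986). The grid itself has treewidth $n$. Hence $\Gamma_2\le\Gamma_{\mathcal C}\le\Gamma_{\min(w,n)}$, and Theorem 2 applies.

(c) Every block is allowed, so $\Gamma_{\mathcal C}=\Gamma_n$. Apply Theorem 2. ∎

**Proof of Theorem 4:** (a) Ding, Song and Sun (2023, Theorem 1.1) show that in a ferromagnetic Ising model, with arbitrary external fields and pinned spins,

$$\mathbb E(x_v\mid x_u=1)-\mathbb E(x_v\mid x_u=-1)\le2\langle x_ux_v\rangle_0 .$$

The right side is computed with zero field and no pinning. The monotone coupling therefore has at most $\sum_v\langle x_ux_v\rangle_0$ expected disagreements. By Griffiths' inequality, this sum is at most the susceptibility of $\mathbb Z^2$, which is finite for $\beta<\beta_c$ (Aizenman, Barsky and Fernández 1987). Every block thus has bounded influence. Conclude with Lemmas 3(a), 2 and 1.

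(b) We use the lower-bound construction above with narrow wires, changing only the estimate of $\theta$. For $\beta>\beta_c$, the dual random-cluster model is subcritical. In a subcritical model, even with wired boundary, the centre of a ball of radius $m$ is connected to its boundary with probability at most $e^{-c_\beta m}$, for some $c_\beta>0$ (Duminil-Copin, Raoufi and Tassion 2019, Theorems 1.2 and 1.3). By comparison of boundary conditions, this bound holds given all edges outside the ball. Step 3 therefore gives $\theta\le Cm^2e^{-c_\beta m}$.

Fix $m=m(\beta,a)$ so large that Lemma 4 applies and $15\delta\le128^{-2(a+1)}$. The blocks have treewidth at most $C_2m$. With $h$ maximal in (7), the right side of (11) is at least a positive constant, depending on $m$ and $a$, times $n^{a+1}$. For large $n$, a sufficiently large finite $t$ then gives a gain of at least $n^a$. ∎

**Proof of Proposition 1:** Lemma 1 and the proof of Theorem 3(a) give $\mathcal E_B\le K\mathcal E_{CB}$ for every $\mathcal C$-block. The Dirichlet form of a mixture is an average of such forms. The first claim follows from (1).

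For the second, take $g$ of mean zero. Put $\mathcal L_\Delta=Q_{\Delta_1}+Q_{\Delta_2}$, acting on functions of mean zero. Let $T=P_{\Delta_2}P_{\Delta_1}$, acting on those that depend only on $x_{\Delta_1}$. Write $c_k=\langle g,T^kg\rangle$ and $f=(I-T)^{-1}g$. Then $\mathcal L_\Delta(f+P_{\Delta_1}f)=g$. The plain average of $g$ therefore has asymptotic variance

$$\sigma_\Delta^2(g)=c_0+2\sum_{k\ge1}c_k=\langle g,\mathcal L_\Delta^{-1}g\rangle .$$

The same formula holds for CB. Since $\mathcal L_\Delta\le2K\mathcal L_{CB}$, inversion gives $\sigma^2_{CB}(g)\le2K\sigma^2_\Delta(g)$.

The Rao-Blackwellised sequence has autocovariance $c_{k+1}$ at lag $k$. Hence $\sigma^2_{rb}(g)=\sigma^2_\Delta(g)-c_0-c_1\ge\sigma^2_\Delta(g)-2\,\mathrm{var}(g)$. ∎
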